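# Honest and efficient inference for high-dimensional single index and misspecified models without a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based inference for the high-dimensional single index model works through a linear model whose error is uncorrelated with the predictors but need not have conditional mean zero. For this and other misspecified models, existing procedures assume that the inverse Hessian is exactly or approximately sparse. We show that this assumption is unnecessary. For smooth estimating equations with a well-conditioned positive definite Jacobian and an $s$-sparse root, a one-pass algorithm gives honest root-$n$ inference when $s\log p=o(\sqrt n)$, whatever the inverse Jacobian is. Group tests and simultaneous intervals follow. We then identify the efficiency bound in this setting. It is obtained by projecting the score of interest on an $\ell_1$ ball of nuisance scores whose radius is of order $s$, with no logarithmic factor. A nonlinear correction attains the bound whenever it varies slowly at that radius, both in correctly specified likelihood models and in the pseudo-linear form of single index models with elliptical predictors.

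## 1 Introduction

Inference on a coefficient of a high-dimensional regression usually corrects a penalized estimator along an estimated column of the inverse Hessian [26, 23]. To make that column estimable, it is assumed to be exactly or approximately sparse. The assumption runs through the general theory of decorrelated scores and estimating equations [20, 19, 1] and through work on misspecified models [4, 16]. It restricts the dependence among the predictors, and it does not follow from sparsity of the signal.

The single index model (SIM) is a case where the assumption has been hard to avoid. Let
$$Y=g(X^\top\beta,\epsilon),\qquad \epsilon\perp X,\qquad \mathbb EX=0,\qquad \mathrm{Var}(X)=\Sigma, \tag{1.1}$$
with $g$ unknown and $\beta\in\mathbb R^p$ having at most $s$ nonzero entries. For a set $\mathcal G$ of $p_0$ coordinates, consider
$$\mathbb H_{0,\mathcal G}:\ \beta_j=0\ \text{ for all } j\in\mathcal G. \tag{1.2}$$
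The linearity condition (LC) says that $\mathbb E(X\mid X^\top\beta)$ is linear in $X^\top\beta$. Under LC, every square-integrable transformation of the response satisfies [15]
$$h(Y)=X^\top\beta_h+e,\qquad \mathbb E(eX)=0,\qquad \beta_h=\kappa_h\beta \tag{1.3}$$
for a scalar $\kappa_h$. Yang, Shi, Guo and Zou [25] take $h$ to be the distribution function of $Y$ and obtain honest tests of (1.2), that is, tests valid uniformly over the model. They need no moment of $\epsilon$, but they require the columns of $\Sigma^{-1}$ to be as sparse as $\beta$. See also [10].

When a conditional mean is correctly specified, sparsity of $\Sigma^{-1}$ can be dropped. One computes balancing weights from the whole design matrix and argues conditionally on it [13, 11, 3]. This argument fails in (1.3), because $\mathbb E(e\mid X)\neq0$ and such weights may be correlated with $e$. What is needed is an approximate inverse of the *population* Hessian, learned from fewer than $p$ observations.

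A dense inverse also raises the question of what the best variance is. The classical bound, a diagonal entry of the inverse information, is valid when the least favourable direction is sparse [12]. Van de Geer [22] showed that the debiased Lasso can beat this bound in linear models, and proved efficiency for particular designs and sparsity classes. The test in [13] is optimal up to a constant factor. We know of no sharp answer for an $s$-sparse model with a general information matrix.

We make three contributions.

- We learn an approximate inverse of an arbitrary well-conditioned positive definite population Jacobian, with entrywise error $\sqrt{\log p/n}$ (Theorem 3.1). Only low-order moments are used.
- We obtain honest individual, group and simultaneous inference under arbitrary misspecification, with no sparsity condition on the inverse Jacobian (Theorem 3.2). This covers rank tests in the SIM (Corollary 3.1).
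- We show that the efficient information is a projection on an $\ell_1$ ball with radius of order $s$. Every radius $o(s)$ gives a valid bound (Theorem 3.4). In the models named in the abstract, every radius of larger order than $s$ is attainable (Theorem 3.3 and Corollary 3.2).

**Notation.** We write $e_j$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The vector $[x]_K$ is $x$ with each entry clipped to $[-K,K]$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $c,C$, and those in $\lesssim$, depend only on the constants in the assumptions. Limits are taken as $n,p\to\infty$ along arbitrary sequences of laws satisfying the assumptions, so all conclusions are uniform.

## 2 Group inference based on sequential orthogonalization

Let $W$ denote an observation. The target $b\in\mathbb R^p$ satisfies
$$\mathbb E\,\psi(W;b)=0,\qquad \|b\|_0\le s,$$
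for a known function $\psi$ with values in $\mathbb R^p$ and Jacobian $\dot\psi$. Define
$$H(b')=\mathbb E\,\dot\psi(W;b'),\qquad \Gamma(b')=\mathbb E\,\psi(W;b')\psi(W;b')^\top,$$
and write $H,\Gamma$ for their values at $b$. Assumption A.1 in the Appendix bounds their conditioning and some moments by a known constant $A\ge1$. No likelihood or conditional mean is assumed to be correct.

The data consist of a main sample of size $n$ and four auxiliary blocks $D_0,\dots,D_3$ of size $m\le n$, all i.i.d. Put
$$\lambda=\sqrt{\log p/m}.$$
Taking $m=o(n)$ will make the cost of splitting negligible. Block $D_1$ gives a sparse pilot estimator $\hat b$, such as a thresholded Lasso. We abbreviate $\psi_i=\psi(W_i;\hat b)$ and $\dot\psi_i=\dot\psi(W_i;\hat b)$.

Block $D_0$ is used only in the SIM, where it gives the empirical distribution function $\hat F$ of $Y$. We then take
$$\psi(W;b')=X\{X^\top b'-\hat h(Y)\},\qquad b=\beta_{\hat h}. \tag{2.1}$$
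Here $\hat h$ is either $\hat F-1/2$ (Wilcoxon scores) or $\Phi^{-1}$ of $\hat F$ clipped to $[\sqrt\lambda,1-\sqrt\lambda]$ (normal scores).

Correcting $\hat b_j$ along a direction $u$ gives variance about $u^\top\Gamma u$ and a bias controlled by $\|H^\top u-e_j\|_\infty$. For radii $1\le r\le R\le1/\lambda$, our benchmark is therefore
$$V_j(r,R)=\min_{\|u\|_1\le R}\big\{u^\top\Gamma u+r\|H^\top u-e_j\|_\infty\big\}=\min_{\|u\|_1\le R}\ \max_{\|v\|_1\le r}L(u,v), \tag{2.2}$$
where $L(u,v)=u^\top\Gamma u+u^\top Hv-v_j$.

We solve this game with exponential weights [14]. A *learner* is fed vectors $g_1,g_2,\ldots$. Before receiving $g_i$, it outputs
$$w_i=\frac{\sinh(S_i)}{\sum_l\cosh(S_{il})},\qquad S_i=\sum_{k<i}[\lambda g_k]_1, \tag{2.3}$$
with $\sinh$ applied entrywise. Note that $\|w_i\|_1\le1$.

**Algorithm 1: Group inference based on sequential orthogonalization**

1. For each $j\in\mathcal G$, start two learners with outputs $w_i$ and $w_i'$. For the observations $i=1,\dots,m$ of $D_2$, do the following.
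   - Set $v_i=rw_i$ and $z_i=Rw_i'$.
   - If $\|v_i\|>4A^3$, set $u_i=-2Av_i/\|v_i\|$ and $g_i'=0$.
   - Otherwise set $u_i=z_i\min\{1,2A^5/\|z_i\|\}$ and $g_i'=-2\psi_i\psi_i^\top u_i-\dot\psi_iv_i$.
   - Feed $g_i=\dot\psi_i^\top u_i-e_j$ to the first learner and $g_i'$ to the second.
2. Set $\hat u_j=m^{-1}\sum_iu_i$. On the main sample, let $\bar\psi$ be the mean of the $\psi_i$ and $\hat\sigma_j^2$ the sample variance of $\hat u_j^\top\psi_i$. Set
$$\tilde b_j=\hat b_j-\hat u_j^\top\bar\psi .$$
3. With independent standard normal multipliers $\xi_i$, let $c_{\mathcal G}(\alpha)$ be the conditional $1-\alpha$ quantile of
$$\max_{j\in\mathcal G}\Big|\frac1{\hat\sigma_j\sqrt n}\sum_{i=1}^n\xi_i\,\hat u_j^\top(\psi_i-\bar\psi)\Big| .$$
Reject if $\max_{j\in\mathcal G}\sqrt n|\tilde b_j|/\hat\sigma_j>c_{\mathcal G}(\alpha)$.

For (2.1), computing one direction takes $O(mp)$ operations.

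**Remark 2.1.** Running two learners against each other is stochastic saddle point approximation [18]. Its usual guarantee is too weak here, because the noise in $\dot\psi_iv_i$ grows with $\|v_i\|$, which may be as large as $r$. The additional ingredient is the first branch of step 1. Since the Jacobian is positive definite, a negative multiple of $v_i$ is a winning reply to a large $v_i$, *whatever the Jacobian is*. This type of reply is in the spirit of Blackwell approachability [2]. The online debiasing of [9] is different: it relies on errors with conditional mean zero.

Efficiency requires one further correction. Run a matrix-valued learner on $D_2$. If its output has full singular value decomposition $P_i\Lambda_iQ_i^\top$, set $M_i=-AP_iQ_i^\top$ and feed it $\dot\psi_i^\top M_i-I$. Let $M=m^{-1}\sum_iM_i$.

Fix $j$. On $D_3$, average the vectors $[e_j-\dot\psi_i^\top\hat u_j]_{1/\lambda}$ and soft-threshold the result at $\{2(1+2A^6)^2+6\}\lambda$, obtaining $\hat c$. Also on $D_3$, let $\hat\nu_l$ be the average of $[(M^\top\psi_i)_l^2]_{1/\lambda}$. With $Z=\sqrt n\,M^\top\bar\psi$ and $\tau=\sqrt{r/s}$, define
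$$\check b_j=\tilde b_j-\frac1{\sqrt n}\sum_{l=1}^p\hat c_lf_l(Z_l),\qquad f_l(x)=x-\tau e^{\hat\nu_l/(2\tau^2)}\sin(x/\tau). \tag{2.4}$$
The function $f_l$ is nearly zero on pure noise and differs from the identity by $O(\tau)$. It therefore removes the bias caused by large pilot errors while adding almost no variance.

## 3 Theoretical properties

### 3.1 Error bound for the orthogonalizing direction

Write $H_1=H(\hat b)$ and $\Gamma_1=\Gamma(\hat b)$. These are population matrices evaluated at the pilot.

**Theorem 3.1.** *Suppose Assumptions A.1 and A.2 hold, $s\lambda^2\to0$ and $1\le r\le R\le1/\lambda$. Then $V_j(r,R)\le A^3$. With probability tending to one, simultaneously for all $j$,*
$$\hat u_j^\top\Gamma_1\hat u_j+r\|H_1^\top\hat u_j-e_j\|_\infty\le V_j(r,R)+C(R+\sqrt s)\lambda, \tag{3.1}$$
*and*
$$\|M\|\le A,\qquad \|H_1^\top M-I\|_{\max}\le C\lambda. \tag{3.2}$$

The matrix $M$ need not be close to $H^{-1}$, which is not estimable in general. It only solves the equations that inference requires.

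### 3.2 Asymptotic null distribution

Let $\mathbb E_1$ denote expectation given the auxiliary blocks. Put $G=\sqrt n(\bar\psi-\mathbb E_1\bar\psi)$ and $\sigma_j^2=\mathbb E_1(\hat u_j^\top G)^2$.

**Theorem 3.2.** *Suppose the conditions of Theorem 3.1 hold and $r\to\infty$.*

*(a) With probability tending to one, for all $j$,*
$$\big|\sqrt n(\tilde b_j-b_j)+\hat u_j^\top G\big|\le C\sqrt n\,s\lambda/r,\qquad c\le\sigma_j^2\le V_j(r,R)+C(R+\sqrt s)\lambda .$$
*If $\sqrt n\,s\lambda/r\to0$, then $\sqrt n(\tilde b_j-b_j)/\hat\sigma_j\Rightarrow N(0,1)$.*

*(b) Suppose also that Assumption A.3 holds, $\log^7(np_0)=o(n)$ and $\sqrt{n\log(2p_0)}\,s\lambda/r\to0$. Then*
$$\Pr\Big\{\max_{j\in\mathcal G}\sqrt n|\tilde b_j-b_j|/\hat\sigma_j>c_{\mathcal G}(\alpha)\Big\}\to\alpha .$$

Take $m=n$ and $r=R=1/\lambda$, a choice that does not involve $s$. Part (a) then gives
$$\tilde b_j-b_j=O_P\big(n^{-1/2}+s\log p/n\big),$$
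with normal inference when $s\log p=o(\sqrt n)$. For $s\le p^\gamma$ with $\gamma<1/2$, this is the minimax length of a confidence interval even in the correctly specified Gaussian linear model [5]. Thus misspecification and a dense inverse Hessian together cost nothing in rate.

Part (b) gives honest group tests. With $\mathcal G=\{1,\dots,p\}$ it gives simultaneous intervals, and hence selection with familywise error control.

**Corollary 3.1.** *In the SIM, suppose Assumption A.4 holds and $s\lambda^2\to0$. Use (2.1) with either choice of scores and the thresholded Lasso pilot. Then, on an event of probability tending to one, Assumptions A.1–A.3 hold conditionally on $D_0$, and $b$ is a multiple of $\beta$. In particular, with $m=n$ and $r=R=1/\lambda$, Algorithm 1 is an honest level-$\alpha$ test of (1.2) whenever*
$$s\log p\,\sqrt{\log(2p_0)}=o(\sqrt n),\qquad \log^7(np_0)=o(n).$$

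No smoothness of $g$, moment of $\epsilon$ or sparsity of $\Sigma^{-1}$ is required.

### 3.3 Power analysis

Theorem 3.2 needs $r\gg s\sqrt{\log p}$. Since $V_j(r,R)$ increases with $r$, this can waste information. The correction (2.4) removes the logarithm.

**Theorem 3.3.** *Suppose Assumptions A.1 and A.2 hold, and*
$$r/s\to\infty,\qquad r\le R,\qquad R\lambda\to0,\qquad n^{3/2}s\lambda^4\to0. \tag{3.3}$$
*Then $\sqrt n(\check b_j-b_j)/\hat\sigma_j\Rightarrow N(0,1)$ and $\hat\sigma_j^2\le V_j(r,R)+o_P(1)$.*

If $s\log^2p=o(\sqrt n)$, then (3.3) can be met with $m=o(n)$ and with $r/s\to\infty$ as slowly as we wish.

We next show that the radius cannot be of smaller order than $s$. Call a family of mutually absolutely continuous laws $\{P_{b'}:\|b'-b^\circ\|\le1/A\}$ *regular* if there are mean-zero scores $S_{b'}$ such that
$$\Big\|\frac{dP_{b'+z}}{dP_{b'}}-1-z^\top S_{b'}\Big\|_{L^2(P_{b'})}\le A\|z\|^2,\qquad \mathbb E_{b'}(u^\top S_{b'})^4\le A^2\|u\|^4, \tag{3.4}$$
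and the information $\mathcal I=\mathbb E_{b^\circ}S_{b^\circ}S_{b^\circ}^\top$ satisfies $\mathcal I\succeq I/A$. Define the *restricted information*
$$\delta_j(t)=\min\big\{(e_j-\theta)^\top\mathcal I(e_j-\theta):\ \theta_j=0,\ \|\theta\|_1\le t\big\}. \tag{3.5}$$
It decreases from $\mathcal I_{jj}$ at $t=0$ to the classical value $1/(\mathcal I^{-1})_{jj}$ at $t=\infty$.

**Theorem 3.4.** *Consider a regular family with $\|b^\circ\|_0\le s/2$ and $b^\circ_j=0$, where $s\to\infty$ and $s=O(\sqrt n)$. Let $\phi$ be a test based on $n$ observations, with level at most $\alpha+o(1)$ uniformly over the members with $\|b'\|_0\le s$ and $b'_j=0$. Then for fixed $a>0$ and every $t=o(s)$,*
$$\mathbb E_{b^\circ+ae_j/\sqrt n}\,\phi\le\Phi\big(a\sqrt{\delta_j(t)}-z_\alpha\big)+o(1).$$

A two-point argument inside the sparse model can only use $s$-sparse directions $\theta$, whose $\ell_1$ norm is $O(\sqrt s)$. Theorem 3.4 reaches directions with almost $s^2$ comparable entries. The scale $s^2$ is known from rates for linear functionals [8, 24]. Here it determines the exact constant, for a general information matrix.

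The theorem applies to correctly specified regular likelihoods. It also applies under misspecification. By Lemma A.3, every law satisfying Assumption A.1 is the centre of a regular family, indexed by the root of $\psi$, with
$$\mathcal I=H^\top\Gamma^{-1}H. \tag{3.6}$$
The two bounds meet under the condition
$$\|\Gamma^{-1}Hv\|_1\le C(\|v\|_1+s\|v\|)\quad\text{for all }v. \tag{3.7}$$
This condition places no sparsity restriction on $H^{-1}$. It holds in three cases of interest:

- correctly specified likelihoods, where $\Gamma=H$;
- homoskedastic least squares, where $\Gamma$ is proportional to $H$;
- the pseudo-linear model (1.3) with elliptical predictors, for every link, error law and transformation satisfying Assumption A.1 (see Appendix A.2).

**Corollary 3.2.** *Let $s\to\infty$, $s\log^2p=o(\sqrt n)$, and let $\omega\to\infty$ arbitrarily slowly. Consider a family as in Theorem 3.4 whose members have root $b'$ and satisfy Assumption A.1, and whose $s$-sparse members satisfy Assumption A.2. Suppose (3.6) and (3.7) hold at the centre. For suitable $m=o(n)$, $r$ and $R$, the test $\sqrt n\,\check b_j/\hat\sigma_j>z_\alpha$ is honest, and its power at $b^\circ+ae_j/\sqrt n$ is at least*
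$$\Phi\big(a\sqrt{\delta_j(s\omega)}-z_\alpha\big)-o(1).$$
*No honest test has power above*
$$\Phi\big(a\sqrt{\delta_j(s/\omega)}-z_\alpha\big)+o(1).$$
*In particular, if $\delta_j(s/\omega)-\delta_j(s\omega)\to0$, the test is asymptotically most powerful and the efficient variance is $1/\delta_j(s)$.*

The last condition excludes few sparsity levels. Since $\delta_j$ is monotone and bounded, the sum of $\delta_j(s/\omega)-\delta_j(s\omega)$ over $s=1,2,4,\ldots$ is $O(\log\omega)$. For *every* information matrix, the gap therefore exceeds $\varepsilon$ at only $O(\varepsilon^{-1}\log\omega)$ dyadic values of $s$.

For the SIM, Corollary 3.2 gives optimality among tests that are valid in the pseudo-linear model. With normal scores there is also optimality within the SIM itself.

**Corollary 3.3.** *Let $s,\omega$ be as in Corollary 3.2. Suppose $T(Y)=X^\top\beta+\epsilon$ for an unknown increasing bijection $T$, with independent $X\sim N(0,\Sigma)$ and $\epsilon\sim N(0,1)$, and $cI\preceq\Sigma\preceq CI$. Let $\beta=\beta^\circ+ae_j/\sqrt n$, where $\|\beta^\circ\|\le C$, $\|\beta^\circ\|_0\le s/2$ and $\beta^\circ_j=0$. Then both bounds of Corollary 3.2 hold with $\mathcal I=\Sigma$. The first is achieved by the normal-scores test, which is honest over all models in Assumption A.4. The second holds even for tests that know $T$, $\Sigma$ and the error law.*

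## 4 Examples

**The classical bound can be too pessimistic.** In Corollary 3.3, let $X_2,\dots,X_p,\zeta$ be independent standard normal variables. For fixed $0<\rho<1$, let
$$X_1=\frac{\rho}{\sqrt N}\sum_{l=2}^{N+1}X_l+\sqrt{1-\rho^2}\,\zeta .$$
Then $\delta_1(t)=1-\rho^2+(\rho-t/\sqrt N)_+^2$. The efficient variance is the classical $1/(1-\rho^2)$ if $N\ll s^2$, and it is $1$ if $N\gg s^2$. In the second case, orthogonalizing with the true precision matrix is inefficient.

**The limit on $R$ cannot be raised.** The classical sandwich variance is $u^\top\Gamma u$ with $u=H^{-\top}e_j$. By (2.2), our estimators match or improve on it whenever $\|u\|_1\le R$, and any $R=o(\sqrt{n/\log p})$ is allowed. Under general misspecification, this range is sharp.

**Proposition 4.1.** *Fix $K\ge1$ and $a>0$, and let $p\ge n^5$ and $\log p=o(n)$. For least squares, there are a law $P_0$ with $b=0$ and a set of laws with $b=ae_1/\sqrt n$, all sub-Gaussian and satisfying Assumption A.1 with constants depending on $K$, with the following properties.*

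*(i) Each alternative has $\|\Sigma^{-1}e_1\|_1\lesssim\sqrt{n/\log p}$ and sandwich variance at most $4/K^2$.*

*(ii) Every test of level $\alpha+o(1)$ at $P_0$ has power at most $\Phi(2a-z_\alpha)+o(1)$ at one of the alternatives.*

So a variance below $1/4$ is not uniformly attainable here, however small the sandwich variance is.

## 5 Discussions

Honest root-$n$ inference for a sparse parameter needs neither a correct model nor a sparse inverse Hessian. A dense inverse affects only the variance, through the restricted information at radius $s$.

Several questions remain. We do not determine the optimal power when $\delta_j$ changes at the scale $s$ itself, as for $N\asymp s^2$ in the first example. When (3.7) fails, our upper and lower bounds may differ, and Proposition 4.1 shows that an additional loss can be real. Nonsmooth scores, such as those of quantile regression, are not covered. In the SIM, LC is still what connects $b$ to $\beta$. Finally, the algorithm uses an upper bound $A$, its constants were chosen for the proofs, and we have not studied its finite-sample performance.

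## References

[1] A. Belloni, V. Chernozhukov, D. Chetverikov and Y. Wei. Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. *Annals of Statistics*, 46, 2018.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[3] J. Bradic, V. Chernozhukov, W. Newey and Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

[4] P. Bühlmann and S. van de Geer. High-dimensional inference in misspecified linear models. *Electronic Journal of Statistics*, 9, 2015.

[5] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 2017.

[6] V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015.

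[7] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2017.

[8] O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45, 2017.

[9] Y. Deshpande, A. Javanmard and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

[10] H. Eftekhari, M. Banerjee and Y. Ritov. Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22, 2021.

[11] D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

[12] J. Janková and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics*, 46, 2018.

[13] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

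[14] J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

[15] K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17, 1989.

[16] L. Liang and Z. Tan. Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

[17] S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27, 2012.

[18] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

[19] M. Neykov, Y. Ning, J. S. Liu and H. Liu. A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statistical Science*, 33, 2018.

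[20] Y. Ning and H. Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Annals of Statistics*, 45, 2017.

[21] M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59, 2013.

[22] S. van de Geer. On the asymptotic variance of the debiased Lasso. *Electronic Journal of Statistics*, 13, 2019.

[23] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42, 2014.

[24] J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

[25] W. Yang, H. Shi, X. Guo and C. Zou. Robust group and simultaneous inferences for high-dimensional single index model. *Advances in Neural Information Processing Systems*, 2024.

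[26] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76, 2014.

## A Appendix

### A.1 Technical assumptions

**Assumption A.1.** The function $\psi(W;\cdot)$ is continuously differentiable. For all unit vectors $u,v$ and all $b',b''$ within distance $1/A$ of $b$:

(i) $\mathbb E\{u^\top\psi(W;b')\}^4\le A^2$ and $\mathbb E\{u^\top\dot\psi(W;b')v\}^2\le A^2$;

(ii) $\mathbb E|u^\top\{\dot\psi(W;b')-\dot\psi(W;b'')\}v|\le A\|b'-b''\|$;

(iii) $v^\top H(b')v\ge1/A$ and $v^\top\Gamma(b')v\ge1/A$.

It follows that $\|H(b')\|\le A$ and $\|\Gamma(b')\|\le A$. Integrating $\dot\psi$ along a segment shows that $b'\mapsto u^\top\psi(W;b')$ is Lipschitz in $L^2$. Hence $H(\cdot)$ and $\Gamma(\cdot)$ are both Lipschitz in operator norm. The matrix $H$ need not be symmetric.

**Assumption A.2.** With probability tending to one, $\|\hat b\|_0\le As$ and $\|\hat b-b\|\le A\sqrt s\,\lambda$.

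This is the usual guarantee for thresholded $\ell_1$-penalized M-estimators [17]. It does not involve $H^{-1}$.

**Assumption A.3.** For $u,b'$ as above, $u^\top\psi(W;b')$ has sub-exponential norm at most $A$.

**Assumption A.4.** Model (1.1) and LC hold, $\|\beta\|_0\le s$, and $Y$ has a continuous distribution function $F$. Every unit projection of $X$ has sub-Gaussian norm at most $C$. Moreover $\Sigma\succeq cI$ and $\mathbb E(e^2XX^\top)\succeq cI$, where $e$ is the error in (1.3) for $h=F-1/2$ or $h=\Phi^{-1}\circ F$, according to the scores used.

### A.2 Proofs of theorems

Put $\Delta=\hat b-b$. For the upper bounds we condition on $D_0,D_1$ and work on the event in Assumption A.2. On that event,
$$\|\Delta\|_0\lesssim s,\qquad \|\Delta\|\lesssim\sqrt s\lambda,\qquad\|\Delta\|_1\lesssim s\lambda .$$
Assumption A.1(ii) gives
$$\mathbb E_1\bar\psi=H_1\Delta+\varrho,\qquad \|\varrho\|\lesssim s\lambda^2. \tag{A.1}$$

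**The proof of Theorem 3.1.** Let $L_1$ be $L$ with $(H_1,\Gamma_1)$ in place of $(H,\Gamma)$, and put
$$Q(u)=\max_{\|v\|_1\le r}L_1(u,v)=u^\top\Gamma_1u+r\|H_1^\top u-e_j\|_\infty .$$
Let $u^*$ minimize $Q$ over $\|u\|_1\le R$.

The vectors $u_i,v_i,z_i$ are determined before observation $i$ is read. We always have $\|u_i\|\le2A^5$, and $g_i'=0$ unless $\|v_i\|\le4A^3$. By Assumption A.1(i), all coordinates of $g_i$ and $g_i'$ have bounded conditional second moments. So Lemma A.1 applies to both learners, for all $j$, outside an event of probability $8p^{-2}$.

The conditional mean of $g_i$ is $H_1^\top u_i-e_j$. For the first learner, Lemma A.1 gives
$$r\|H_1^\top\hat u_j-e_j\|_\infty\le\frac1m\sum_iv_i^\top(H_1^\top u_i-e_j)+Cr\lambda .$$
By convexity of $u^\top\Gamma_1u$,
$$Q(\hat u_j)\le\frac1m\sum_iL_1(u_i,v_i)+Cr\lambda. \tag{A.2}$$

If $\|v_i\|>4A^3$, positive definiteness of $H_1$ gives
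$$L_1(u_i,v_i)\le4A^3-2\|v_i\|+\|v_i\|\le0\le Q(u^*).$$

Otherwise let $\nabla_i=2\Gamma_1u_i+H_1v_i$, which is the conditional mean of $-g_i'$. If $z_i\ne u_i$, then $z_i$ is a multiple of $u_i$ by a factor above one, and $\|u_i\|=2A^5$. In that case
$$\nabla_i^\top u_i\ge\|u_i\|\,(2\|u_i\|/A-4A^4)=0 .$$
So $\nabla_i^\top u_i\le\nabla_i^\top z_i$, whether or not $z_i=u_i$. Convexity of $L_1(\cdot,v_i)$ now yields
$$L_1(u_i,v_i)\le L_1(u^*,v_i)+\nabla_i^\top(u_i-u^*)\le Q(u^*)+\nabla_i^\top(z_i-u^*).$$
By Lemma A.1 for the second learner, the last terms sum to at most $CmR\lambda$.

Substituting in (A.2) gives $Q(\hat u_j)\le Q(u^*)+CR\lambda$. Lemma A.2 gives $V_j\le A^3$ and $Q(u^*)\le V_j+C\|\Delta\|$. This proves (3.1).

For (3.2), write $w_i=P_i\Lambda_iQ_i^\top$ for the output of the matrix learner. In the trace inner product,
$$\langle w_i,H_1^\top M_i-I\rangle=-A\operatorname{tr}(\Lambda_iP_i^\top H_1^\top P_i)-\operatorname{tr}w_i\le-\operatorname{tr}\Lambda_i+\operatorname{tr}\Lambda_i=0 .$$
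Since $\|M_i\|=A$, the entries fed to this learner have bounded conditional second moments. Lemma A.1 in dimension $p^2$ gives $\|H_1^\top M-I\|_{\max}\le C\lambda$. Clearly $\|M\|\le A$. ∎

**The proof of Theorem 3.2.** (a) Put $c^{(j)}=e_j-H_1^\top\hat u_j$. By Theorem 3.1, $\|c^{(j)}\|_\infty\lesssim1/r$ and $\|c^{(j)}\|\lesssim1$. By (A.1),
$$\sqrt n(\tilde b_j-b_j)=-\hat u_j^\top G+\sqrt n\,\Delta^\top c^{(j)}+O(\sqrt n\,s\lambda^2). \tag{A.3}$$
The middle term is $O(\sqrt n\,s\lambda/r)$. So is the last, because $\lambda\le1/r$.

Next, $\sigma_j^2=\hat u_j^\top\Gamma_1\hat u_j-(\hat u_j^\top\mathbb E_1\bar\psi)^2$, and the subtracted term is $O(s\lambda^2)$. The upper bound on $\sigma_j^2$ follows from (3.1). For the lower bound, $(H_1^\top\hat u_j)_j\ge1-C/r\ge1/2$ forces $\|\hat u_j\|\ge1/(2A)$, and Assumption A.1(iii) applies.

Given the auxiliary blocks, $\hat u_j^\top G$ is a normalized i.i.d. sum with bounded fourth moments. Lyapunov's theorem and Chebyshev's inequality give asymptotic normality and $\hat\sigma_j/\sigma_j\to1$.

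(b) We use three published results, for dimension $d$ and unit coordinate variances.

- For centred i.i.d. vectors with bounded sub-exponential coordinates, the Gaussian approximation error over rectangles is $O\{(\log^7(dn)/n)^{1/6}\}$ [7, Proposition 2.1].
- A Gaussian maximum falls in an interval of length $\varepsilon$ with probability $O\{\varepsilon\sqrt{\log(2d)}\}$ [7, Lemma A.1].
- Changing a Gaussian covariance by at most $\varepsilon$ entrywise changes the distribution function of the maximum by $O\{\varepsilon^{1/3}(1\vee\log(d/\varepsilon))^{2/3}\}$ [6, Theorem 2].

Apply these, given the auxiliary blocks, to the $2p_0$ variables $\pm\hat u_j^\top(\psi_i-\mathbb E_1\psi_i)/\sigma_j$. Let $\ell=\log(np_0)$. Truncation at $C\ell$ and Bernstein's inequality show that their sample covariance has entrywise error
$$O_P\big(\sqrt{\ell/n}+\ell^3/n\big)=O_P\big(\sqrt{\ell/n}\big).$$
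Hence the law of $\max_j|\hat u_j^\top G|/\sigma_j$ and the bootstrap law are both within $o_P(1)$, in Kolmogorov distance, of the same continuous law of a Gaussian maximum. Studentization and the remainder in (a) change the statistic by $o_P\{1/\sqrt{\log(2p_0)}\}$. This is negligible by the second result. ∎

**The proof of Corollary 3.1.** The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat F-F\|_\infty\le\lambda$ with probability at least $1-2p^{-2}$. Work on this event.

The derivative of $\Phi^{-1}$ is $O(\lambda^{-1/2})$ on the clipping interval. So the normal score $\hat h$ is uniformly within $O(\sqrt\lambda)$ of a truncation of the standard normal variable $h(Y)$. For both choices of scores, $\hat h(Y)$ therefore has bounded sub-Gaussian norm, and $\|\hat h(Y)-h(Y)\|_{L^4}\to0$.

By (1.3), $b=\beta_{\hat h}$ is a multiple of $\beta$. Also $\|b\|\lesssim1$ and $\|b-\beta_h\|\to0$. Hölder's inequality gives $\|\Gamma-\mathbb E(e^2XX^\top)\|\to0$. Since $\dot\psi=XX^\top$, Assumptions A.1 and A.3 hold for a large enough $A$.

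The entries of $\psi(W;b)$ are centred and sub-exponential, so their averages over $D_1$ are uniformly $O(\lambda)$ with probability tending to one. A well-conditioned sub-Gaussian design satisfies the restricted eigenvalue condition with probability tending to one when $s\log p=o(m)$ [21]. On these events, the Lasso with penalty $C\lambda$ has $\ell_2$ error $O(\sqrt s\lambda)$ and $\ell_1$ error $O(s\lambda)$ [17]. Deleting its entries below $\lambda$ leaves $O(s)$ entries and adds at most $\sqrt s\lambda$ to the $\ell_2$ error. This is Assumption A.2. Now apply Theorem 3.2(b). ∎

**The proof of Theorem 3.3.** Write $c=c^{(j)}$ and $B=\sum_l\hat c_lf_l(Z_l)$. Since $n\lambda^2\ge\log p\to\infty$, condition (3.3) implies $\sqrt n\,s\lambda^2\to0$ and $s\lambda\to0$. By (A.3) and the proof of Theorem 3.2(a), it suffices to show
$$B=\sqrt n\,c^\top\Delta+o_P(1).$$

*Step 1: preliminary bounds.* Let $\nu_l$ be the variance of $Z_l$ given the auxiliary blocks. It differs from the second moment of $(M^\top\psi_i)_l$ by $O(s\lambda^2)=O(\lambda)$. The last statement of Lemma A.1 gives, with probability tending to one,
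$$\max_l|\hat\nu_l-\nu_l|\lesssim\lambda,\qquad \|\hat c-c\|_\infty\lesssim\lambda,\qquad |\hat c_l|\le|c_l|\,1\{|c_l|\ge\lambda\}.$$
Therefore
$$\|\hat c\|_\infty\lesssim1/r,\qquad\|\hat c\|\lesssim1,\qquad\|\hat c\|_1\lesssim1/\lambda=o(\sqrt n),$$
and $\sqrt n(\hat c-c)^\top\Delta\to0$.

Put $\mu=\mathbb E_1Z=\sqrt n\Delta+d$. By (A.1) and (3.2),
$$\|d\|_\infty\lesssim\sqrt n\,s\lambda^2=o(1),\qquad \|d\|+\|\mu\|\lesssim\sqrt{ns}\,\lambda .$$
Let $J$ be the support of $\Delta$, so that $|J|\lesssim s$.

*Step 2: the mean.* Third moments are bounded, so Lindeberg replacement gives
$$\mathbb E_1e^{\mathrm i(Z_l-\mu_l)/\tau}=e^{-\nu_l/(2\tau^2)}+O(\tau^{-3}n^{-1/2}).$$
Multiplying by $e^{\mathrm i\mu_l/\tau}$ and taking imaginary parts,
$$\mathbb E_1f_l(Z_l)=\mu_l-\tau\sin(\mu_l/\tau)+O(\lambda|\mu_l|+n^{-1/2}).$$
After weighting by $\hat c_l$, the error terms sum to $O(\lambda\|\mu\|+\|\hat c\|_1/\sqrt n)=o(1)$.

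For $l\in J$, the main term differs from $\sqrt n\Delta_l$ by at most $|d_l|+\tau$. For $l\notin J$, it is at most $|d_l|^3$ in absolute value. Hence
$$|\mathbb E_1B-\sqrt n\,\hat c^\top\Delta|\lesssim\frac{s\tau}r+\frac{\|d\|_\infty\|d\|^2}r+o(1)\lesssim\frac1\tau+\frac sr\,n^{3/2}s\lambda^4+o(1)\to0 .$$

*Step 3: the variance.* Let $\zeta_i=M^\top(\psi_i-\mathbb E_1\psi_i)$ and $Z^{(i)}=Z-\zeta_i/\sqrt n$. Given the auxiliary blocks, $Z^{(i)}$ is independent of $\zeta_i$. Since $|f_l''|\lesssim1$,
$$B(Z)-B(Z^{(i)})=\frac1{\sqrt n}\sum_l\hat c_lf_l'(Z^{(i)}_l)\zeta_{il}+O\Big(\frac1n\sum_l|\hat c_l|\zeta_{il}^2\Big).$$
Because $\|M\|\le A$, the covariance of $\zeta_i$ has bounded operator norm, and its entries have bounded fourth moments. The Efron–Stein inequality gives
$$\mathrm{Var}_1(B)\lesssim\sum_l\hat c_l^2\,\mathbb E_1f_l'(Z_l^{(1)})^2+\|\hat c\|_1^2/n .$$
We have $|f_l'(x)|\lesssim\min\{1,(1+|x|)/\tau\}$, and $\mathbb E_1(Z_l^{(1)})^2\lesssim1$ for $l\notin J$. Thus
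$$\mathrm{Var}_1(B)\lesssim\tau^{-2}+s/r^2+o(1)\to0 .\qquad∎$$

**The proof of Theorem 3.4.** Let $\theta$ attain (3.5) and put $q=a\theta$. Then $q_j=0$, $\|q\|\lesssim1$ and $\|q\|_1\le at$. The parameter $b^1=b^\circ+q/\sqrt n$ need not be sparse. We show that $\phi$ must nevertheless hold its level at $b^1$.

*Step 1: random rounding.* We sparsify $q$ as in Maurey's empirical method. Put $\vartheta=\sqrt{(t+1)/s}\to0$. If $|q_l|\ge\vartheta$, set $\tilde q_l=q_l$. Otherwise, independently over $l$, set $\tilde q_l=\vartheta\,\mathrm{sign}(q_l)$ with probability $|q_l|/\vartheta$, and $\tilde q_l=0$ with the remaining probability.

The entries of $\zeta=\tilde q-q$ are independent and centred, with $|\zeta_l|\le\vartheta$ and $\mathbb E\zeta_l^2\le\vartheta|q_l|$. Moreover $\mathbb E\|\tilde q\|_0\le a\vartheta s$ and $\mathbb E\|\zeta\|^2\le a\vartheta^3s$. So the event
$$E=\{\|\tilde q\|_0\le s/2,\ \|\zeta\|^2\le\vartheta s\}$$
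has probability tending to one. On $E$, the parameter $b^1+\zeta/\sqrt n$ is an $s$-sparse null member of the family.

*Step 2: a kernel comparison.* For $\zeta\in E$, let $\mathcal L_\zeta$ be the likelihood ratio of this member to $P_{b^1}$ for one observation. By (3.4),
$$\mathcal L_\zeta-1=\zeta^\top S_{b^1}/\sqrt n+\mathcal R_\zeta,\qquad\|\mathcal R_\zeta\|_{L^2}\le A\vartheta s/n .$$
With inner products in $L^2(P_{b^1})$, define two kernels on the finite set $E$:
$$k(\zeta,\zeta')=\langle\mathcal L_\zeta-1,\mathcal L_{\zeta'}-1\rangle,\qquad k^+(\zeta,\zeta')=2A\zeta^\top\zeta'/n+2\langle\mathcal R_\zeta,\mathcal R_{\zeta'}\rangle .$$
We have $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $\mathrm{Var}(S_{b^1})\preceq AI$. Applied to linear combinations, these give $0\preceq k\preceq k^+$ in the positive semidefinite order. By the Schur product theorem, the same order holds for all entrywise powers. Hence $(1+k)^n\preceq\exp(nk^+)$, with both functions applied entrywise.

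*Step 3: the mixture.* Let $\bar{\mathcal L}=\mathbb E_\zeta\{1_E\prod_{i\le n}\mathcal L_\zeta(W_i)\}$, and let $\zeta'$ be an independent copy of $\zeta$. Step 2 gives
$$\mathbb E_{b^1}\bar{\mathcal L}^2=\mathbb E\{1_{\zeta,\zeta'\in E}(1+k)^n\}\le\mathbb E\{1_{\zeta,\zeta'\in E}\,e^{nk^+}\}\le e^{2A^2\vartheta^2s^2/n}\prod_l\mathbb Ee^{2A\zeta_l\zeta_l'} .$$
For large $n$, each factor in the product is at most $1+4A^2\vartheta^2q_l^2$. Since $s=O(\sqrt n)$, the right side is at most $1+o(1)$.

Also $\mathbb E_{b^1}\bar{\mathcal L}=\Pr(E)\to1$. So $\bar{\mathcal L}\to1$ in $L^2$, and
$$\mathbb E_{b^1}\phi=\mathbb E_{b^1}(\phi\bar{\mathcal L})+o(1)\le\alpha+o(1).$$

*Step 4: two points.* For bounded $x$, condition (3.4) shows that the log likelihood ratio of $b^\circ+x/\sqrt n$ to $b^\circ$ is
$$n^{-1/2}\sum_ix^\top S_{b^\circ}(W_i)-x^\top\mathcal Ix/2+o_P(1).$$
Indeed, the remainders in (3.4) are centred with total variance $O(1/n)$, and fourth moments give the required limit theorems. Take $x=q$ and $x=ae_j$. Along subsequences, this pair of laws converges to a Gaussian shift with squared distance
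$$(ae_j-q)^\top\mathcal I(ae_j-q)=a^2\delta_j(t).$$
The Neyman–Pearson lemma completes the proof. ∎

**The proof of Corollary 3.2.** Choose $m=o(n)$ with $n^{3/2}s\lambda^4\to0$. Then choose $r$ with $r/s\to\infty$, $A^3r\le s\omega$ and $r\lambda\to0$, and set $R=\sqrt{r/\lambda}$. Condition (3.3) holds and $R/r\to\infty$. Theorem 3.3 gives honesty.

By (3.4), Assumption A.1 and the Cauchy–Schwarz inequality, $H$ and $\Gamma$ at the alternative are within $O(n^{-1/2})$ of their values at the centre. Theorem 3.3 and Lemma A.2 then give $\hat\sigma_j^2\le1/\delta_j(s\omega)+o_P(1)$, which proves the first bound. The second is Theorem 3.4, applied with sample size $n+4m\sim n$. ∎

**Verification of (3.7) for elliptical predictors.** Normalize $\beta^\top\Sigma\beta=1$; if $\beta=0$, then $\Gamma$ is proportional to $\Sigma$. Ellipticity makes $\mathbb E(XX^\top\mid X^\top\beta)$ a linear combination of $\Sigma$ and $\Sigma\beta\beta^\top\Sigma$. Since $e$ is a function of $X^\top\beta$ and $\epsilon$, we get $\Gamma=a_1\Sigma+a_2\Sigma\beta\beta^\top\Sigma$. Therefore
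$$\Gamma^{-1}\Sigma=a_1^{-1}I+\{(a_1+a_2)^{-1}-a_1^{-1}\}\beta\beta^\top\Sigma .$$
The numbers $a_1$ and $a_1+a_2$ are eigenvalues of $\Sigma^{-1}\Gamma$, so they are bounded below. As $\|\beta\|_1\lesssim\sqrt s$, condition (3.7) follows.

**The proof of Corollary 3.3.** Put $\varsigma^2=1+\beta^\top\Sigma\beta$. Then $h(Y)=(X^\top\beta+\epsilon)/\varsigma$ and $\mathbb E(X\mid Y)=\Sigma\beta\,h(Y)/\varsigma$. It follows that
$$b=\beta\,\mathbb E(h\hat h)/\varsigma=\{1+o_P(1)\}\beta/\varsigma .$$
By the proof of Corollary 3.1, $(H,\Gamma)$ is within $o_P(1)$ of $(\Sigma,\Sigma/\varsigma^2)$. This pair satisfies (3.7), and its information (3.6) is $\varsigma^2\Sigma$. Theorem 3.3 and Lemma A.2 give the first bound, since the factors $\varsigma$ cancel.

For the second bound, fix $T$ and $\Sigma$. In the Gaussian linear family, the squared remainder in (3.4) is $\mathbb E(e^{x^2}-1-x^2)$ with $x=X^\top z$. This is $O(\|z\|^4)$ for small $z$. So the family is regular with information $\Sigma$, and Theorem 3.4 applies. ∎

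**The proof of Proposition 4.1.** Let $X_1$ be uniform on $\{\pm1,\pm2\}$. Put $\varphi(x)=Kx\,1\{|x|=2\}$. Let $\sigma(x)=1$ for $|x|=2$ and $\sigma(x)=1/K$ for $|x|=1$. Set $N=\lceil8K^2n/\log p\rceil$. For $w\in\mathbb R^{p-1}$ with $N$ entries equal to $N^{-1/2}$ and the rest zero, define $P_w$ by
$$X_{-1}\mid X_1\sim N(\varphi(X_1)w,I),\qquad Y=aX_1/\sqrt n+\sigma(X_1)\epsilon,$$
with $\epsilon$ standard normal and independent of $X$.

The pair $(X_1,w^\top X_{-1})$ has variances $5/2$ and $2K^2+1$ and covariance $2K$. So $\Sigma$ and $\Gamma$ are well conditioned, and
$$u=\Sigma^{-1}e_1=\frac{(2K^2+1,\,-2Kw^\top)^\top}{K^2+5/2},\qquad \|u\|_1\le2+\sqrt N .$$
Splitting according to $|X_1|$,
$$u^\top\Gamma u=\frac{(4+4K^2)+K^{-2}\{(2K^2+1)^2+4K^2\}}{2(K^2+5/2)^2}\le\frac4{K^2}.$$
This proves (i).

Let $P'$ have the same law of $(X_1,Y)$, with $X_{-1}\sim N(0,I)$ independent of them. Draw the supports of $w$ and $w'$ uniformly and independently. The likelihood ratio of the mixture of $P_w^{\otimes n}$ to $P'^{\otimes n}$ has second moment at most
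$$\mathbb E\exp(4K^2n\,w^\top w')\le\exp\Big\{\frac{N^2}{p-1}e^{4K^2n/N}\Big\}\le\exp\Big\{\frac{N^2\sqrt p}{p-1}\Big\}\to1 .$$
The first inequality compares the hypergeometric overlap with a binomial. So the average power over $w$ equals the power at $P'$, up to $o(1)$.

Obtain $P_0$ from $P'$ by changing the mean of $Y$ to $aX_1\{1-\gamma\sigma^2(X_1)\}/\sqrt n$, where $\gamma=\mathbb EX_1^2/\mathbb E\{X_1^2\sigma^2(X_1)\}$. Under $P_0$ the least squares target is zero. Given the predictors, the two sample laws differ by a Gaussian shift. Its squared length converges to
$$a^2(\mathbb EX_1^2)^2/\mathbb E\{X_1^2\sigma^2(X_1)\}\le25a^2/8<4a^2 .$$
The Neyman–Pearson lemma gives (ii). ∎

### A.3 Some technical lemmas

**Lemma A.1.** *Let $g_1,\dots,g_m\in\mathbb R^d$, with $d\le p^2$, be adapted vectors with conditional means $\bar g_i$. Suppose every coordinate has conditional second moment at most $K$. With probability at least $1-4p^{-3}$, the outputs (2.3) satisfy*
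$$\max_{\|w\|_1\le1}\frac1m\sum_i\bar g_i^\top(w-w_i)\le(4K+10)\lambda .$$
*For i.i.d. scalars with second moment at most $K$, the average of $[g_i]_{1/\lambda}$ is within $(2K+5)\lambda$ of $\mathbb Eg_1$ with probability at least $1-2p^{-5}$.*

*Proof.* For $w\in\{\pm e_l\}$, put $x_{iw}=[\lambda g_i^\top w]_1$. Clipping changes the conditional mean by at most $\lambda^2K$, and $e^x\le1+x+x^2$ on $[-1,1]$. So, conditionally on the past,
$$\mathbb E\,e^{x_{iw}}\le1+\lambda\bar g_i^\top w+2\lambda^2K. \tag{A.4}$$
Apply this to $-w$, and use Markov's inequality for the resulting supermartingale. Since $m\lambda^2=\log p$,
$$\lambda\sum_i\bar g_i^\top w\le\sum_ix_{iw}+(2K+5)\log p \tag{A.5}$$
outside an event of probability $p^{-5}$. The two signs of $w$ give the last assertion.

Let $U_i=\sum_w\exp(\sum_{k\le i}x_{kw})$, so that $U_0=2d$. The output $w_i$ is the average of the $2d$ vectors $w$ with weights proportional to the terms of $U_{i-1}$. By (A.4), the conditional mean of $U_i/U_{i-1}$ is at most $\exp(\lambda\bar g_i^\top w_i+2\lambda^2K)$. Markov's inequality gives
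$$\max_w\sum_ix_{iw}\le\log U_m\le\lambda\sum_i\bar g_i^\top w_i+(2K+5)\log p$$
outside an event of probability $2dp^{-5}$. Combine this with (A.5) for all $w$, and divide by $m\lambda$. ∎

**Lemma A.2.** *Consider pairs $(H,\Gamma)$ with operator norms at most $A$ that satisfy the lower bounds in Assumption A.1(iii), and let $r\le R$.*

*(i) $V_j(r,R)\le A^3$.*

*(ii) $V_j(r,R)$ is $C$-Lipschitz in $(H,\Gamma)$ for the operator norm, with $C$ independent of $r$ and $R$.*

*(iii) If (3.7) holds and $R\ge C(r+s)$ for a large enough $C$, then $V_j(r,R)\le1/\delta_j(A^3r)$, with $\mathcal I$ given by (3.6).*

*Proof.* By the minimax theorem, $V_j=\max_{\|v\|_1\le r}D(v)$, where $D(v)=\min_{\|u\|_1\le R}L(u,v)$. The feasible choice $u=-v/(2A^2)$ gives
$$D(v)\le\|v\|-\|v\|^2/(4A^3)\le A^3 .$$
This proves (i).

Since $D(0)=0$, the maximum may be restricted to $\|v\|\le4A^3$. For such $v$, the inequality $L(u,v)\le L(0,v)$ forces $\|u\|\le4A^5$. These restrictions do not depend on $(H,\Gamma)$, and under them $L$ is uniformly Lipschitz in $(H,\Gamma)$. This proves (ii).

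For (iii), condition (3.7) makes $u=-\Gamma^{-1}Hv/2$ feasible whenever $\|v\|\le4A^3$. With $x=-v/2$, we obtain $D(v)\le2x_j-x^\top\mathcal Ix$.

If $x_j<1/(2A^3)$, this is at most $A^{-3}\le1/\mathcal I_{jj}\le1/\delta_j(A^3r)$.

Otherwise $x=x_j(e_j-\theta)$ with $\theta_j=0$ and $\|\theta\|_1\le A^3r$. Then
$$D(v)\le2x_j-x_j^2\,\delta_j(A^3r)\le1/\delta_j(A^3r).\qquad∎$$

**Lemma A.3.** *Let $P$ satisfy Assumption A.1 with root $b$. After enlarging $A$, there is a regular family centred at $P$ with information $H^\top\Gamma^{-1}H$. Its member $P_{b'}$ has root $b'$, satisfies Assumption A.1, and has density between $1/3$ and $3$ with respect to $P$.*

*Proof.* Put $\psi^\circ=\psi(W;b)$ and $\chi(x)=1+\tfrac12\sin2x$. Define
$$\Xi(\gamma,b')=\mathbb E\{\chi(\gamma^\top\psi^\circ)\,\psi(W;b')\}.$$
At $(0,b)$, this map vanishes and has partial derivatives $\Gamma$ and $H$. By Assumption A.1 and Hölder's inequality, its derivative is bounded and Lipschitz in operator norm, with constants depending only on $A$.

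The map $\gamma\mapsto\gamma-\Gamma^{-1}\Xi(\gamma,b')$ is therefore a contraction of a small ball, for $b'$ in a ball about $b$ of radius $c(A)$. Its fixed point $\gamma(b')$ solves $\Xi=0$. By the implicit function theorem, it has a bounded Lipschitz derivative, equal to $-\Gamma^{-1}H$ at $b$.

Let $P_{b'}$ have density proportional to $\chi(\gamma(b')^\top\psi^\circ)$. This density lies in $[1/3,3]$, and $b'$ is a root under $P_{b'}$. By the fourth moment bound, the density has a Lipschitz derivative as a map into $L^2(P)$, and its directional derivatives are bounded in $L^4(P)$. This gives (3.4). The score at $b$ is $-H^\top\Gamma^{-1}\psi^\circ$, whose covariance is $H^\top\Gamma^{-1}H\succeq A^{-3}I$.

Finally, the density bounds preserve Assumptions A.1(i) and (ii) and the lower bound on $\Gamma$, up to constants. By the Cauchy–Schwarz inequality, the Jacobian changes by $O(\|b'-b\|)$. Its lower bound is therefore preserved after shrinking the ball. ∎
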